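\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{How Many Labels Does a Brain Dump Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
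Daniely showed that residual networks learn hierarchical models, and that a teacher can create such a model by a ``brain dump''. If the teacher's brain is a circuit of width $d$ and fan-in $K$ on a domain $\cx$, it suffices to report about $k^2d\log|\cx|$ random majorities of $k$ neurons from each layer.

We determine how far this number can be reduced. For hierarchies of constant degree $K'\ge K$ and polynomial coefficient norm, the threshold is
\[
\Theta\left(k^{2/T}\,d\log|\cx|\right),\qquad T=1+\lfloor (K'-K)/2\rfloor ,
\]
whenever $\log|\cx|\ge d^{\Omega(1)}$ and $C\log d\le k\le\log^{1/4}|\cx|$. So the original bound is optimal in all three factors, while two more degrees turn $k^2$ into $k$. The factor $d\log|\cx|$ is necessary at every constant degree and every $3\le k\le d/4$. For fixed $k\ge3$ it is also necessary for every efficient statistical query learner and, up to $d^{o(1)}$, for every efficient learner if one-way functions exist. Our main tool shows that to a low-degree polynomial, random majorities are no more useful than adversarially perturbed neurons.
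\end{abstract}

\section{Introduction}

A basic question in learning theory is what kind of supervision makes a deep circuit learnable. Input-output pairs do not suffice, under standard cryptographic assumptions. The values of all gates do suffice, but no human teacher can report them.

Daniely \cite{D} proposed an answer between these extremes. He proved that layerwise training of a residual network learns any \emph{hierarchical} collection of labels, in which each label is a low-degree polynomial threshold of the input or of simpler labels. He then argued that teachers produce such collections without understanding their own brains. In his model the brain is a layered circuit, and each label is a signed majority of $k$ random neurons from one layer. With about $k^2d\log|\cx|$ labels per layer, a hierarchy emerges.

This count is the price of the explanation, and it is high. On the full cube it exceeds the number of neurons by a factor of $k^2d$. Its proof uses one particular linear decoder, a worst-case Lipschitz bound and a union bound over all inputs, so one might expect most of that factor to be slack.

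In this paper we show that none of it is. We also find that the factors have different origins. The factor $k^2$ comes from insisting that the degree of the hierarchy equal the fan-in of the brain. It becomes $k$, $k^{2/3}$, $k^{1/2},\ldots$ as the degree grows by $2,4,6,\ldots$, and each of these exponents is optimal. The factor $d\log|\cx|$ survives every constant degree. For fixed $k$ it also survives a change of learning algorithm, so residual networks use a brain dump about as economically as any efficient learner can.

For large $k$ the obstruction is not a lack of information. On the cube, $O(d^2/\sqrt k)$ majorities determine the whole layer, and a linear program that knows their weights recovers it. Yet a hierarchy needs $\Omega(d^2)$ of them. The lower bounds must therefore use the low degree. We reweight the irrelevant neurons so that, in all low-order moments of the labels, the relevant neurons appear to have moved off the Boolean cube. A polynomial threshold of the labels then yields a \emph{robust} polynomial threshold of the neurons, and we determine how robust such a threshold can be.

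\paragraph{Related Work}
The closest result is \cite[Theorem 3.4]{D}, whose decoder we use in our upper bound. Our Lemma \ref{lem:sim} is a converse to \cite[Lemma 8.9]{D}, which turns robust thresholds of neurons into thresholds of labels. We know of no earlier lower bound for the model, and of no improvement of the upper bound. Learning a circuit from its gates goes back to \cite{RS}, and chain-of-thought supervision is studied in \cite{J25,J26}. Other recent guarantees for deep networks \cite{RDKL,RWL} concern different target classes.

Recovering a layer from its majorities is a form of one-bit compressed sensing, where decoding by linear programming is due to \cite{PV}. The lower bounds of \cite{JLBB,CMY} in that area apply to all decoders, so they do not address the regime in which the measurements determine the signal. Robust polynomials were introduced in \cite{BNRW}, and the truncated binomial series in our upper bound is Sherstov's \cite{S}. Our reweighting is a Riesz product, used as a moment-matching witness in the manner familiar from threshold degree lower bounds. The second moment argument in Lemma \ref{lem:blind} follows the one for symmetric binary perceptrons \cite{APZ}.

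\section{Notation and Preliminaries}

We fix integers $K'\ge K\ge2$ and $b\ge1$, and set
\[
T=1+\lfloor(K'-K)/2\rfloor .
\]
The letters $c,C$ denote positive constants that may change between occurrences. They, and big-$O$ notation, depend only on quantities declared to be fixed. We assume that $d$ is large. We write $\odot$ for the coordinatewise product and $\mu_m$ for the law of a sum of $m$ independent uniform signs. For $m\ge1$ we have $\mu_m(t)\le C/\sqrt m$, and $\mu_m(t)\ge c/\sqrt m$ at all points of the support with $|t|\le2\sqrt m$.

\subsection{Polynomial Threshold Functions}
The coefficient norm of a polynomial is the Euclidean norm of its coefficients. A function $f:\cx\to\{\pm1\}$ is a \emph{$(K',M)$-PTF of} a vector-valued map $\Psi$ if some polynomial $P$ of degree at most $K'$ and coefficient norm at most $M$ satisfies $P(\Psi(\x))f(\x)\ge1$ on $\cx$. If $\Psi$ has at most $d^3$ coordinates, all $\pm1$-valued, and $M=d^b$, then we may take $P$ to be multilinear with coefficients bounded by $d^{b+4K'}$. A parity of $K'+1$ bits is not a degree $K'$ PTF of those bits, as it is orthogonal to all polynomials of that degree.

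\subsection{Polynomials of Bounded Degree}
The first fact follows from Lagrange interpolation and rescaling. The second is symmetrization \cite{MP}.

\begin{fact}\label{fact:norms}
Consider polynomials of fixed degree $D$ in a fixed number of variables. The following agree up to constant factors: the largest coefficient, the supremum norm on the unit cube, and the supremum norm on a product grid in that cube with $D+1$ points per axis at mutual distance $\Omega(1)$. A polynomial bounded by $\epsilon$ on a cube of side $\xi\le1$ has derivatives of order $j$ bounded there by $C\epsilon\xi^{-j}$.
\end{fact}

\begin{fact}\label{fact:sym}
Averaging a polynomial over all $\pm1$ assignments with sum $a$ to a block of its variables gives a polynomial in $a$ and the remaining variables, of no larger total degree.
\end{fact}

\section{The Brain Dump Model}

We recall the setting of \cite{D}. A \emph{brain} of width $d$, depth $r$ and fan-in $K$ on $\cx\subseteq\{\pm1\}^d$ consists of layers $G^1,\ldots,G^r:\cx\to\{\pm1\}^d$. Each neuron $G^i_l$ is a function of at most $K$ coordinates of $G^{i-1}$, where $G^0(\x)=\x$. Let $\cw_{d,k}$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $k$ nonzero entries.

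\begin{definition}[dump]
For odd $k$, the dump with $q$ labels per layer consists of the labels
\[
f^*_{i,j}(\x)=\sign\inner{\bw^{i,j},G^i(\x)},\qquad i\in[r],\ j\in[q],
\]
where the weights $\bw^{i,j}$ are independent and uniform in $\cw_{d,k}$.
\end{definition}

\begin{definition}[hierarchy]
An $(r',K',M)$-hierarchy is a chain $L_1\subseteq\cdots\subseteq L_{r'}$ ending in the set of all labels, such that each label in $L_1$ is a $(K',M)$-PTF of the input, and for $i\ge2$ each label in $L_i$ is a $(K',M)$-PTF of the labels in $L_{i-1}$.
\end{definition}

As in the proof of \cite[Theorem 3.4]{D}, the margin is required only on label vectors that occur. For constant $K'$ and polynomial $M$, residual networks learn such labels in polynomial time under every distribution on $\cx$ \cite[Theorem 4.3 and Lemma 8.1]{D}. We will rule out hierarchies by considering the lowest level that contains a label of the last layer.

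\begin{fact}\label{fact:first}
If a dump has an $(r',K',M)$-hierarchy for some $r'$, then some label of the last layer is a $(K',M)$-PTF either of the input or of the labels of the earlier layers.
\end{fact}

All our lower bounds use the domain $\cx_h=\{\pm1\}^h\times\{1\}^{d-h}$, so that $h=\log_2|\cx_h|$. We assume throughout that $d^{1/b}\le h\le d$.

\section{Main Results}

\begin{theorem}[Main]\label{thm:main}
There are constants $c,C>0$ for which the following holds.
\begin{enumerate}
\item For every brain of fan-in $K$ and every odd $k\le d$, if $q\ge Ck^{2/T}d\log(dr|\cx|)$ then w.p.\ $1-o(1)$ the dump has an $(r,K',Ckd^{K'})$-hierarchy.
\item There is a brain of fan-in $K$ and depth $K'+1$ on $\cx_h$ such that, if $C\log d\le k\le h^{1/4}$ and $q\le ck^{2/T}dh$, then w.p.\ $1-o(1)$ the dump has no $(r',K',d^b)$-hierarchy for any $r'$.
\end{enumerate}
\end{theorem}

The case $K'=K$ shows that \cite[Theorem 3.4]{D} is optimal up to the logarithmic factors in its statement. The next theorem covers smaller and larger majorities. It matches the upper bound for every fixed $k\ge3$. The case $k=1$ is a true exception, since then $O(d\log(dr))$ labels per layer list all the neurons.

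\begin{theorem}\label{thm:allk}
There are $c>0$ and a brain of fan-in $2$ and depth $K'+2$ on $\cx_h$ such that, if $3\le k\le d/4$ and $q\le cdh$, then w.p.\ at least $0.99$ the dump has no $(r',K',d^b)$-hierarchy for any $r'$.
\end{theorem}

Finally, we consider learners that need not rely on a hierarchy. We say that a learner \emph{succeeds} if for every brain of fan-in $2$ and depth at most $d$ on $\cx_h$, the following holds w.p.\ at least $1/2$ over the weights. Under every distribution on $\cx_h$, w.p.\ at least $2/3$ the learner returns a predictor that gets all labels right on a $3/4$ fraction of the distribution. A statistical query (SQ) learner sees only approximate expectations of bounded functions of a labeled example. It is efficient if it makes polynomially many queries of inverse polynomial tolerance.

\begin{theorem}\label{thm:learn}
Let $3\le k\le d/4$, and suppose that the learner is given the weights $\bw^{i,j}$.
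\begin{enumerate}
\item If $q=o(dh/\sqrt k)$, then no efficient SQ learner succeeds.
\item If $q\le d^{1-\epsilon}h/\sqrt k$ for a fixed $\epsilon>0$, and there are one-way functions secure against polynomial-size circuits, then no polynomial-time learner succeeds.
\item If $h=d$ and $q\ge Cd^2/\sqrt k$, then a polynomial-time SQ learner succeeds.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}: Majorities as Adversarial Noise}

Both directions rest on one principle: $q$ labels show the neurons to a polynomial up to an adversarial error of size $\xi\approx\sqrt{dh/q}$. The proof has three steps.
\begin{enumerate}
\item The labels give the neurons up to error $\xi$, and degree $K'$ reduces the error of a gate to $O(\xi^T)$. So $k\xi^T\ll1$ suffices.
\item Conversely, a PTF of the labels must tolerate errors of size $\xi$ (Lemma \ref{lem:sim}).
\item For a suitable brain, this forces $k\xi^T=O(1)$ (Lemma \ref{lem:rigid}).
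\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}, first item]
Following \cite{D}, let
\[
\hat G^i=\frac1{\alpha q}\sum_{j=1}^qf^*_{i,j}\bw^{i,j},\qquad \alpha=\frac kd\mu_{k-1}(0)=\Theta(\sqrt k/d).
\]
Fix $\x$. Coordinate $l$ of each summand lies in $\{-1,0,1\}$ and is nonzero w.p.\ $k/d$. Its mean is $\alpha G^i_l(\x)$, because the sign of a nonzero $w_l$ affects the label exactly when the other $k-1$ terms cancel. Bernstein's inequality gives $\Pr(|\hat G^i_l-G^i_l|>\xi)\le2e^{-cq\xi^2/d}$ for $\xi\le1$. Take $\xi$ to be a small constant times $k^{-1/T}$. By a union bound, w.p.\ $1-o(1)$ we have $\|\hat G^i(\x)-G^i(\x)\|_\infty\le\xi$ for all $i$ and $\x$.

For $|S|\le K$, consider the identity
\[
\prod_{l\in S}\sign(y_l)=\prod_{l\in S}y_l\cdot\prod_{l\in S}\left(1-(1-y_l^2)\right)^{-1/2}.
\]
Expand the last product in the variables $1-y_l^2$ and keep the terms of total degree below $T$. The result has degree at most $K+2(T-1)\le K'$, and its error is $O(\xi^T)$ when each $y_l$ is within $\xi$ of $\pm1$. Apply this to the Fourier expansions of the $k$ gates read by $f^*_{i,j}$. For $i\ge2$ we get a polynomial in $\hat G^{i-1}$ that is within $O(k\xi^T)\le1/2$ of the odd integer $\inner{\bw^{i,j},G^i}$. Twice this polynomial has margin at least $1$.

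As a linear form in the labels, each $\hat G^{i-1}_l$ has $\ell^1$ norm at most $1/\alpha=O(d)$. The $\ell^1$ norm of coefficients is submultiplicative, so the composed polynomial has norm $O(kd^{K'})$. Labels of the first layer are $(K,k)$-PTFs of the input. Hence we may let $L_i$ consist of the labels of layers $1,\ldots,i$.
\end{proof}

For the second step we split a layer into $s$ \emph{distinguished} neurons, where $1\le s\le d/4$, and $N=d-s$ others.

\begin{definition}[background]
A random vector $U\in\{\pm1\}^N$ is a background if each coordinate is a copy of one of several independent uniform bits, and no bit is copied more than $10d/h$ times.
\end{definition}

Let $(\bv^j|\bar\bw^j)$, $j\in[Q]$, be independent and uniform in $\cw_{d,k}$, where $\bv^j$ is the distinguished part. Put $\ell_j=\|\bv^j\|_1$ and $t_j=\inner{\bar\bw^j,U}$. Since the labels may come from different layers, we let each have its own values of the distinguished neurons. For $Z=(\z^j)_{j\in[Q]}$ with $\z^j\in\{\pm1\}^s$, and $\tilde Z=(\tilde\z^j)_{j\in[Q]}$ with $\tilde\z^j\in[-1,1]^s$, define $\Psi(Z,U)$ and $\tilde\Psi(\tilde Z,U)$ by
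\begin{align*}
\psi_j&=\sign\left(t_j+\inner{\bv^j,\z^j}\right),\\
\tilde\psi_j&=\sign(t_j-\ell_j)+\left(\inner{\bv^j,\tilde\z^j}+\ell_j\right)1[t_j\in\{0,1\}].
\end{align*}
So $\psi_j$ is an actual label, and $\tilde\psi_j$ is a surrogate that is \emph{affine} in the real vector $\tilde\z^j$. The following lemma is proved in Section \ref{sec:sim}.

\begin{lemma}\label{lem:sim}
Fix $A,B\ge1$. There are $c_1,k_0>0$ with the following property. Let $k_0\le k\le d/4$ and let $U$ be a background. Let $(Z,\tilde Z)$ be a finitely supported random pair, independent of $U$ and of the weights, with $\|\z^j-\tilde\z^j\|_2\le\xi$ for all $j$. Assume that
\begin{equation}\label{eq:budget}
Q\left(\frac{\xi^2}d+\frac{s^2}{d^2}\right)\le c_1h .
\end{equation}
Then w.p.\ at least $1-d^{-B}$ over the weights, either $\max_j\ell_j>A$, or every multilinear $P$ of degree at most $K'$ with coefficients bounded by $d^B$ satisfies
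\[
P(\Psi(Z,U))\ge1\text{ almost surely}\quad\Longrightarrow\quad\E_{\tilde Z,U}P(\tilde\Psi(\tilde Z,U))>0 .
\]
\end{lemma}

The third step bounds the robustness of any low-degree sign representation of $a_0+\sum_i\sign(\sigma_i)a_i$.

\begin{lemma}\label{lem:rigid}
Let $n=3T$ and $0<\xi\le1$, and put $\Gamma=\{1-\frac{j\xi}{2T}:0\le j\le2T\}^n$. Let $\Lambda\subseteq[0,1]^n$ be a product grid with $2T+1$ points per axis at mutual distance $\Omega(1)$. Let $F(\sigma_1,\ldots,\sigma_n,a_0,\ldots,a_n)$ be a nonzero polynomial of degree at most $2T$. Assume that
\begin{itemize}
\item for each $i\in[n]$, $F$ is invariant under $(\sigma_i,a_i)\mapsto(-\sigma_i,-a_i)$;
\item for all $\bs\in\Gamma$ and $(a_1,\ldots,a_n)\in\Lambda$, the function $a_0\mapsto F$ has a root within $\eta$ of $-\sum_{i\ge1}a_i$.
\end{itemize}
Then $\xi^T\le C\eta$.
\end{lemma}

We first derive the lower bound from the two lemmas, and then prove Lemma \ref{lem:rigid}.

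\begin{proof}[Proof of Theorem \ref{thm:main}, second item]
\emph{The brain.} Let $n=3T$ and $p=\lfloor h/(2n+2)\rfloor$. Name some of the $h$ input bits
\[
\tau_1,\ldots,\tau_{K-2},\qquad\omega_1,\ldots,\omega_{K'},\qquad\sigma_0,\ldots,\sigma_n,\qquad z_{i,l}\quad(0\le i\le n,\ l\in[p]),
\]
and call the others $\bu$. There are at least $h/4$ of those. For $m\le K'$, layer $m$ holds one copy of each $\tau_j$, $\omega_j$ and $z_{i,l}$, and one copy of each product $\sigma_i\omega_1\cdots\omega_m$. Its other neurons are copies of the bits of $\bu$, in numbers as equal as possible. The layout is the same in all these layers. Layer $K'+1$ holds the gates
\[
\tau_1\cdots\tau_{K-2}\cdot(\sigma_i\omega_1\cdots\omega_{K'})\cdot z_{i,l},
\]
again in numbers as equal as possible. The fan-in is $K$. A label of the last layer has the form
\[
f=\prod_j\tau_j\cdot\prod_j\omega_j\cdot\sign\Big(\sum_{i}\sigma_i\sum_lw_{i,l}z_{i,l}\Big)
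\]
with integers $w_{i,l}$ of odd sum. It is odd in $\z$, hence nonconstant in $\z$. So it restricts, up to sign, to the parity of the $\omega_j$ and one $z_{i,l}$, and is not a degree $K'$ PTF of the input.

By Fact \ref{fact:first} and since $q\le d^3$, it is enough to show that a given last-layer label $f$ is a $(K',d^b)$-PTF of the $Q=K'q\le d^3$ earlier labels w.p.\ $O(d^{-4})$. From now on we set all $\omega_j=1$. The first $K'$ layers then coincide.

\emph{The weights of $f$.} Expose the $k$ neurons read by $f$ one at a time. Each repeats an earlier gate w.p.\ at most $10k/h$, so $m$ repetitions occur w.p.\ at most $(10k^2/h)^m\le(10/\sqrt h)^m$. Also, the gates of each index $i$ occupy at least $d/(2n+2)$ neurons. Let $S_i$ be the set of $l$ such that gate $(i,l)$ is read exactly once. By Hoeffding's bound and $k\ge C\log d$, there is a constant $C_1$ such that w.p.\ $1-O(d^{-4})$,
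\[
\sum_i|S_i|\ge k-C_1\qquad\text{and}\qquad|S_i|\ge\frac k{5n+5}\text{ for all }i.
\]
Fix such weights, and let $a_i=\sum_{l\in S_i}w_{i,l}z_{i,l}$. Call $\ba=(a_0,\ldots,a_n)$ \emph{admissible} if it arises in this way.

We distinguish the neurons $\tau_j,\omega_j,\sigma_i$ and the $z_{i,l}$ with $l\in S_i$, so $s\le2k$. The other neurons, under uniform input bits, form a background $U$. For every value of $U$,
\begin{equation}\label{eq:f}
f=\prod_j\tau_j\cdot\sign\inner{\bs,\ba}\qquad\text{whenever }|\inner{\bs,\ba}|>C_1 .
\end{equation}
With $A=14$ we have $\Pr(\max_j\ell_j>A)\le Q(sk/d)^{15}\le d^{-4}$.

\emph{From labels to neurons.} Suppose that a multilinear $P$ witnesses that $f$ is a PTF of the earlier labels. For real $\bs$ and admissible $\ba$, let $\bar P(\bt,\bs,\ba)=\E P(\tilde\Psi)$. Here every $\tilde\z^j$ equals $(\bt,\mathbf 1,\bs,\z)$, and the expectation is over $U$ and a uniform $\z$ with sums $\ba$. Since $\tilde\Psi$ is affine, Fact \ref{fact:sym} shows that $\bar P$ is a polynomial of degree at most $K'$. For uniform $\bt\in\{\pm1\}^{K-2}$ and $\be\in\{\pm1\}^{n+1}$, let
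\[
F(\bs,\ba)=\E_{\bt,\be}\Big[\prod_j\tau_j\cdot\bar P(\bt,\be\odot\bs,\be\odot\ba)\Big].
\]
Only monomials containing every $\tau_j$ contribute, so $\deg F\le K'-K+2\le2T+1$. Moreover, $F$ is invariant under negating any pair $(\sigma_i,a_i)$. Hence all its monomials have even degree, and $\deg F\le2T$.

Let $\xi=C_2k^{-1/T}$ for a large constant $C_2$. Take any $\bt,\be$, any $\bs\in\{1\}\times\Gamma$, and any admissible $\ba$ with $|\sum_ia_i|>C_1$. Apply Lemma \ref{lem:sim} to the pair
\[
(\bt,\mathbf 1,\be,\z),\qquad(\bt,\mathbf 1,\be\odot\bs,\z),
\]
where $\z$ is uniform with sums $\be\odot\ba$. The two points are at distance at most $\sqrt n\xi$. Condition \eqref{eq:budget} holds if $c$ is small, because $q\le ck^{2/T}dh$ and $k^4\le d$. There are $O(k^{n+1})$ applications, so for a large fixed $B$ all of them succeed w.p.\ $1-O(d^{-4})$, simultaneously for all $P$. Using \eqref{eq:f}, and the lemma for $P$ or $-P$, we conclude that $F(\bs,\ba)$ is nonzero and has the sign of $\sum_ia_i$ at all these points.

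\emph{The contradiction.} For each $i\in[n]$ choose $2T+1$ admissible values of $a_i$ in $[0,k/(10(n+1)^2)]$ at mutual distance $\Omega(k)$. For every combination of them, there are admissible values of $a_0$ that put $\sum_{i\ge0}a_i$ in $(C_1,C_1+2]$ and in $[-C_1-2,-C_1)$. Between these two values, $F$ has a root. Thus the polynomial $F(1,\sigma_1,\ldots,\sigma_n,k\ba)$ satisfies Lemma \ref{lem:rigid} with $\eta=(C_1+2)/k$. This gives $C_2^T\le C(C_1+2)$, which is false for large $C_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
Write $\partial_i$ for $\partial/\partial a_i$. Let $F_j(\bs,a_1,\ldots,a_n)$ be the value of $\partial_0^jF$ at $a_0=-\sum_{i\ge1}a_i$, so that
\[
F=\sum_{j=0}^{2T}\frac{F_j}{j!}\,(a_0+\cdots+a_n)^j .
\]
Let $N_j$ be the maximum of $|F_j|$ on the box $[1-\xi,1]^n\times[0,1]^n$. The assumption on roots bounds $|F_0|$ on $\Gamma\times\Lambda$, and Fact \ref{fact:norms} then gives
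\begin{equation}\label{eq:root}
N_0\le C\sum_{j=1}^{2T}\eta^jN_j .
\end{equation}
We will show that
\begin{equation}\label{eq:step}
N_j\le C\xi^{-T}N_{j-1}\qquad\text{for }j\ge1 .
\end{equation}
This implies the lemma. Indeed, $F\ne0$ then forces $N_0>0$, and \eqref{eq:root} becomes $1\le C\sum_{j=1}^{2T}(C\eta\xi^{-T})^j$.

To prove \eqref{eq:step}, fix $I\subseteq[n]$ of size $T$. Set $a_i=0$ for $i\in I$, fix the other $a_i$ and $\sigma_i$ anywhere in the box, and let $a_0=-\sum_{i\ge1}a_i$. Only $(\sigma_i)_{i\in I}$ remain free. Put $y_i=1-\sigma_i^2$ for $i\in I$. By the invariance, $\partial_0^jF$ is even in each free variable, while $\partial_i\partial_0^{j-1}F$ is odd in $\sigma_i$ and even in the others. Both have degree at most $2T-1$. Therefore
\[
\partial_0^jF=H(\y),\qquad\partial_i\partial_0^{j-1}F=\sigma_iH_i(\y)\quad(i\in I)
\]
for polynomials $H,H_i$ of degree at most $T-1$.

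The difference $\sigma_iH_i-H$ equals $\partial_iF_{j-1}$. By Fact \ref{fact:norms} it is bounded by $CN_{j-1}$ on $[1-\xi,1]^I$, and its derivatives of order at most $T$ at $\bs_I=\mathbf 1$ are bounded by $C\xi^{-T}N_{j-1}$. Divide by $-\sigma_i$ and substitute $\sigma_l=\sqrt{1-y_l}$. By the chain rule, the Taylor coefficients of order $T$ at $\y=0$ of
\[
(1-y_i)^{-1/2}H(\y)-H_i(\y)
\]
are $O(\xi^{-T}N_{j-1})$. The polynomial $H_i$ does not contribute at this order. So if $H^{(m)}$ denotes the homogeneous part of $H$ of degree $m$, the terms of order $T$ are
\[
D_i(\y)=\sum_{m=1}^T4^{-m}\binom{2m}m\,y_i^m\,H^{(T-m)}(\y).
\]
The linear map $H\mapsto(D_i)_{i\in I}$ is injective, because the $T\times T$ matrix $(y_i^m)$ is invertible whenever the $y_i$ are distinct and nonzero. This map depends only on $T$. Hence all coefficients of $H$ are $O(\xi^{-T}N_{j-1})$.

We have shown that $|F_j|\le C\xi^{-T}N_{j-1}$ at every point of the box where $T$ of the $a_i$ vanish. Now fix $\bs$. Each monomial of $F_j(\bs,\cdot)$ involves at most $2T$ of the $3T$ variables, so it survives one of these restrictions. By Fact \ref{fact:norms} its coefficient is $O(\xi^{-T}N_{j-1})$, and \eqref{eq:step} follows.
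\end{proof}

\section{Conclusion and Future Work}

We found the number of random majorities at which a brain dump becomes hierarchical. Two consequences stand out.
\begin{itemize}
\item \textbf{Partial awareness is expensive.} A teacher who reports single neurons needs $\tilde O(d)$ labels per layer. On the cube, a teacher who reports majorities of three needs $\Theta(d^2)$ to create a hierarchy, and other efficient learners cannot do much better.
\item \textbf{Informative labels need not be hierarchical.} On the cube, the threshold for efficient SQ learning with known weights is $\Theta(d^2/\sqrt k)$ and decreases with $k$. In the range of Theorem \ref{thm:main}, the threshold for a hierarchy is $\Theta(k^{2/T}d^2)$ and increases with $k$.
\end{itemize}
Several questions remain. Is $d^2/\sqrt k$ also the threshold for efficient learning when the weights are unknown? What is the threshold for hierarchies when $k>h^{1/4}$? How does it change if the fan-out is bounded? In the brain of Theorem \ref{thm:main}, a few neurons feed a constant fraction of the last layer.

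Our results have two limitations. The lower bounds for hierarchies assume constant degree and polynomial coefficient norm, which is the regime in which the guarantee of \cite{D} is polynomial. Also, like that guarantee, they concern all of $\cx$, and the hard distribution in Theorem \ref{thm:learn} depends on the weights. If the distribution is fixed beforehand, the first item of Theorem \ref{thm:main} gives a hierarchy on the training sample, with the sample size in place of $|\cx|$.

\section{More Preliminaries}

\subsection{Overlaps}
For $U,U'\in\{\pm1\}^N$ let $\rho=\inner{U,U'}/N$ and $\gamma=\rho^2+1/d$. If $U,U'$ are independent copies of a background, then $\rho$ is a weighted average of independent signs with weights $O(1/h)$. So it is subgaussian with variance proxy $O(1/h)$. As $h\le d$, there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:overlap}
\E_{U,U'}\,e^{c_0h\gamma}\le2 .
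\end{equation}

\subsection{Functions With Vanishing Moments}
\begin{lemma}\label{lem:dec}
Fix $J\ge1$ and let $m\le N/3$. Let $\phi\in L^2(\mu_m)$ be orthogonal to all polynomials of degree below $2J$. For uniform $\bw\in\cw_{N,m}$ and all $U,U'\in\{\pm1\}^N$,
\[
\left|\E_\bw\,\phi(\inner{\bw,U})\phi(\inner{\bw,U'})\right|\le C\gamma^J\|\phi\|^2_{L^2(\mu_m)} .
\]
\end{lemma}
\begin{proof}
The elementary symmetric polynomials on $\{\pm1\}^m$ obey the Krawtchouk recurrence $e_1e_i=(i+1)e_{i+1}+(m-i+1)e_{i-1}$. In particular $e_i$ is a polynomial of degree $i$ in $e_1$. So the Fourier expansion of $\phi(e_1)$ is $\sum_{i\ge2J}\beta_ie_i$, with $\sum_i\beta_i^2\binom mi=\|\phi\|^2$. Averaging over the signs of $\bw$ and then over its support, we find that the expectation in the lemma equals
\[
\sum_{i=2J}^m\beta_i^2\binom mi\kappa_i,\qquad\kappa_i=e_i(U\odot U')\Big/\binom Ni .
\]
It remains to show that $|\kappa_i|\le C\gamma^J$ for $2J\le i\le N/3$. If $|\rho|>1/3$, this follows from $|\kappa_i|\le1$. Otherwise we use $\kappa_0=1$, $\kappa_1=\rho$ and the recurrence in $N$ variables, which reads $(N-i)\kappa_{i+1}=N\rho\kappa_i-i\kappa_{i-1}$. For $i\le N/3$ it gives
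\[
|\kappa_{i+1}|\le\tfrac32\left(|\rho||\kappa_i|+\tfrac iN|\kappa_{i-1}|\right)\le\max(|\kappa_i|,|\kappa_{i-1}|).
\]
By induction, the first inequality gives $|\kappa_i|\le C\gamma^{i/2}$ for $i\le2J+1$. The second extends the bound $C\gamma^J$ to all larger $i$.
\end{proof}

\section{Reweighting the Background and Proof of Lemma \ref{lem:sim}}\label{sec:sim}

We construct a nonnegative weight $R(U)=\prod_j(1+\nu_j(t_j))$ under which $\Psi$ has nearly the low-order moments that $\tilde\Psi$ has without reweighting. Let $J$ be a large constant, depending on $K',b,B$. If $\ell_j>A$, we redefine $\psi_j=\tilde\psi_j=\nu_j=0$. This does not affect the statement.

\paragraph{One label.}
Fix $Z,\tilde Z$ and $\bv^j$ with $\ell_j\le A$, and drop the index $j$. For every fixed $U$, the variable $t$ has law $\mu=\mu_{k-\ell}$. View $\psi,\tilde\psi$ as functions of $t$, and put
\[
\theta=\inner{\bv,\z},\qquad\tilde\theta=\inner{\bv,\tilde\z},\qquad\delta=\frac{|\tilde\theta-\theta|}{\sqrt k}+\frac{1[\ell\ge2]}k .
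\]

\begin{lemma}\label{lem:one}
If $k\ge k_0$, there is a function $\nu$ with $|\nu|\le\min(1,C\delta)$ such that both $\nu$ and $(1+\nu)\psi-\tilde\psi$ are orthogonal in $L^2(\mu)$ to all polynomials of degree below $2J$.
\end{lemma}
\begin{proof}
For such a polynomial $p$, let $\Delta(p)=\E_\mu[(\tilde\psi-\psi)p]$ and $\|p\|=\max_{|t|\le\sqrt k}|p(t)|$. Let $t_0$ be the point of $\{0,1\}$ in the support of $\mu$. We have $\psi=\sign(t-\ell)+2\cdot1[-\theta<t<\ell]$, and this interval contains $(\theta+\ell)/2$ points of the support. Summing over those points,
\[
\Delta(p)=(\tilde\theta-\theta)\mu(t_0)p(t_0)+2\sum_{t}\big(\mu(t_0)p(t_0)-\mu(t)p(t)\big).
\]
If $\ell\le1$, the sum is empty or has only the term $t=t_0$, so it vanishes. In general it has at most $A$ terms, each with $|t|\le A$. For these, $|\mu(t)/\mu(t_0)-1|\le C/k$, and $|p(t)-p(t_0)|\le C\|p\|/\sqrt k$ by Fact \ref{fact:norms}. Hence $|\Delta(p)|\le C\delta\|p\|$.

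Let $I_+=(A,\sqrt k]$ and $I_-=-I_+$. Since $\mu\ge c/\sqrt k$ on the support points there, $\E_\mu[|p|1_{I_\pm}]$ is at least a constant times a Riemann sum for $\int_0^1|p(\pm\sqrt kx)|\,dx$. The error of that sum is $O(\|p\|/\sqrt k)$, and the integral is $\Omega(\|p\|)$ by equivalence of norms. So for large $k_0$,
\[
|\Delta(p)|\le C\delta\,\E_\mu[|p|1_{I_\pm}] .
\]
By the Hahn--Banach theorem there are functions $\nu_\pm$, supported on $I_\pm$ and bounded by $C\delta$, with $\E_\mu[\nu_\pm p]=\Delta(p)$ for all $p$. Take $\nu=(\nu_+-\nu_-)/2$. Then $\E_\mu[\nu p]=0$. Since $\psi=\pm1$ on $I_\pm$, also $\E_\mu[\nu\psi p]=\Delta(p)$, as required. Finally, $\delta\le(2A+1)/\sqrt k$, so $|\nu|\le1$ for large $k_0$.
\end{proof}

\paragraph{All labels.}
Keep $Z,\tilde Z$ fixed, and let $\chi=\xi^2/d+s^2/d^2$. We have $\E_\bv(\tilde\theta-\theta)^2\le k\xi^2/d$ and $\Pr(\ell\ge2)\le(sk/d)^2$, so $\E_\bv\delta^2\le2\chi$. Given $\bv$, the vector $\bar\bw$ is uniform in $\cw_{N,k-\ell}$, and $k\le N/3$. Writing $t_j'=\inner{\bar\bw^j,U'}$, we get from Lemmas \ref{lem:dec} and \ref{lem:one} that for all $U,U'$,
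\begin{equation}\label{eq:pair}
0\le\E_{\bv^j,\bar\bw^j}\,(1+\nu_j(t_j))(1+\nu_j(t_j'))\le1+C\chi\gamma .
\end{equation}
For $S\subseteq[Q]$ with $|S|\le K'$, define
\[
\mathrm{err}_S=\E_U\Big[R\prod_{j\in S}\psi_j-\prod_{j\in S}\tilde\psi_j\Big].
\]
Let $(X_j,Y_j)=((1+\nu_j)\psi_j,\tilde\psi_j)$ for $j\in S$, and $(X_j,Y_j)=(1+\nu_j,1)$ otherwise. Then
\[
\mathrm{err}_S=\sum_{j=1}^Q\E_U\Big[\prod_{i<j}X_i\cdot(X_j-Y_j)\cdot\prod_{i>j}Y_i\Big].
\]
We bound the second moment of one summand over the weights. Write its square as an expectation over independent $U,U'$. Given $U,U'$, the expectation over the weights factors across the labels. The factor of $X_j-Y_j$ is $O(\gamma^J)$ by Lemmas \ref{lem:dec} and \ref{lem:one}. The other factors with index in $S$ are $O(1)$, and there are at most $K'$ of them. Every remaining factor equals $1$ or obeys \eqref{eq:pair}. So the second moment is at most
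\[
C\,\E_{U,U'}\left[\gamma^Je^{CQ\chi\gamma}\right]\le Ch^{-J}.
\]
Here we chose $c_1\le1$ so that \eqref{eq:budget} gives $CQ\chi\le c_0h/2$, and used $\gamma^J\le Ch^{-J}e^{c_0h\gamma/2}$ and \eqref{eq:overlap}. Thus the expectation of $|\mathrm{err}_S|$ over the weights is at most $CQh^{-J/2}$.

Condition \eqref{eq:budget} implies $Q\le d^3$, and $h\ge d^{1/b}$. Hence for large $J$, Markov's inequality shows that w.p.\ at least $1-d^{-B}$ over the weights,
\[
\sum_{|S|\le K'}\E_{Z,\tilde Z}|\mathrm{err}_S|\le\frac{d^{-B}}4 .
\]
On this event $\E R\ge3/4$, by the term $S=\emptyset$. If $P(\Psi)\ge1$ almost surely, then since $R\ge0$,
\[
\E P(\tilde\Psi)\ge\E[R\cdot P(\Psi)]-\tfrac14\ge\E R-\tfrac14>0 .
\]
This proves Lemma \ref{lem:sim}.\qed

\section{Padded Circuits and Proofs of Theorems \ref{thm:allk} and \ref{thm:learn}}

Split the $h$ input bits into halves $\y$ and $\bu$. Let $g(\y)$ be computed by a layered circuit of fan-in $2$ with $s\le d/4$ layers of $s$ gates each. The \emph{padded brain} of $g$ has depth $s+1$. In each of its first $s$ layers, the first $s$ neurons are the gates of the circuit. The other neurons form a background $U$, the same in all these layers, made of copies of the bits of $\bu$. The last layer consists of $d$ copies of $g(\y)$, so each of its labels is $\pm g$. We call the other $Q=sq$ labels \emph{early}.

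\begin{lemma}\label{lem:blind}
Let $3\le k\le d/4$ and $q\le\eta dh/(s^6\sqrt k)$. W.p.\ $1-O(\sqrt\eta)$ over the weights, there is a value of $\bu$ at which no early label depends on the values of the gates. The implied constant is absolute.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small. Take the gates as the distinguished neurons. Since $t_j+\ell_j$ is odd, it suffices to find $\bu$ with $|t_j|\ge\ell_j$ for all $j$. Let $p_j=\mu_{k-\ell_j}(\{t:|t|<\ell_j\})$. Then $p_j\le C\ell_j/\sqrt k$ and $\E\ell_j=sk/d$, so $\E\sum_jp_j\le C\eta h$. Hence $\sum_jp_j\le\sqrt\eta h$ w.p.\ $1-O(\sqrt\eta)$.

We have $p_j\le1/2$ if $k\ge Cs^2$, and also if $\ell_j\le1$, since $k\ge3$. If $k<Cs^2$, the probability that some $\ell_j\ge2$ is at most $sq(sk/d)^2=O(\eta)$. So we may condition on values $\ell_j$ for which $\sum_jp_j\le\sqrt\eta h$ and all $p_j\le1/2$. Let
\[
V=\E_U\prod_j\frac{1[|t_j|\ge\ell_j]}{1-p_j},\qquad\text{so that }\E V=1 .
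\]
The function $1[|t|<\ell_j]-p_j$ is even, has mean zero and has squared norm at most $p_j$. Lemma \ref{lem:dec} with $J=1$, Jensen's inequality and \eqref{eq:overlap} give
\[
\E V^2\le\E_{U,U'}\prod_j(1+Cp_j\gamma)\le\E_{U,U'}\,e^{C\sqrt\eta h\gamma}\le1+O(\sqrt\eta).
\]
By Chebyshev's inequality, $V>0$ w.p.\ $1-O(\sqrt\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:allk}}
Let $s=K'+1$, and take the padded brain of a parity $g$ of $s$ bits. It is not a degree $K'$ PTF of the input. By Fact \ref{fact:first}, it suffices to show that it is not a $(K',d^b)$-PTF of the early labels. Let $k_0$ be given by Lemma \ref{lem:sim} with $A=s$ and $B=b+4K'$.

If $k<k_0$ and $c$ is small, Lemma \ref{lem:blind} shows that w.p.\ at least $0.99$, $g$ is not a function of the early labels at all. If $k\ge k_0$, choose two inputs $\y$ on which $g$ takes opposite values. For each, apply Lemma \ref{lem:sim} with $\z^j$ equal to the gate values in the layer of label $j$, with $\tilde\z^j=0$, and with $\xi=\sqrt s$. Condition \eqref{eq:budget} holds for small $c$. Then w.p.\ $1-o(1)$, any witness $P$ would make the number $\E_UP(\tilde\Psi(0,U))$ both positive and negative.\qed

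\subsection{Proof of Theorem \ref{thm:learn}}
\paragraph{The lower bounds.}
Let $\mathcal G$ be a family of functions $g$ as above with a common $s$, and suppose that $qs^6\sqrt k=o(dh)$. The event of Lemma \ref{lem:blind} has probability $1-o(1)$ and does not depend on $g$. Given a successful learner, averaging yields fixed weights in this event for which the learner's guarantee holds for at least a third of $\mathcal G$. Fix the value of $\bu$ from the lemma, and let $\y$ be uniform. A labeled example is now a fixed, efficiently computable function of $(\y,g(\y))$. So we can learn a third of $\mathcal G$ to error $1/4$ from ordinary uniform examples.

For the first item, let $s\to\infty$ slowly, and let $\mathcal G$ consist of all parities of $s$ bits of $\y$. This is a family of $d^{\omega(1)}$ orthogonal functions. Learning $m$ orthogonal Boolean functions to error $1/4$ requires $m^{\Omega(1)}$ statistical queries or tolerance $m^{-\Omega(1)}$ \cite{BFJKMR}.

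For the second item, we may assume $\epsilon<1$. One-way functions yield pseudorandom functions with polynomial-size circuits \cite{HILL,GGM}. Let $\mathcal G$ be such a family, indexed by its keys. Take the input and key length to be a power of $d$ so small that it is at most $h/2$ and $s\le d^{\epsilon/7}$. Hardwire the weights and $\bu$, run the learner, and test its predictor on fresh random inputs. This is a polynomial-size distinguisher with constant advantage, a contradiction.

\paragraph{The upper bound.}
We claim that w.p.\ $1-o(1)$, for every layer $i$ and every $\bg\in\{\pm1\}^d$, the only solution of the linear program
\[
\y\in[-1,1]^d,\qquad\sign\inner{\bw^{i,j},\bg}\cdot\inner{\bw^{i,j},\y}\ge1\quad(j\in[q])
\]
is $\y=\bg$. Given the claim, the value of every neuron can be computed from a labeled example in polynomial time. For each neuron, the learner queries its disagreement with each of the $O(d^2)$ possible gates on the previous layer, with tolerance $1/(8dr)$, and keeps the best one. Each chosen gate errs w.p.\ at most $1/(4dr)$, so the assembled circuit predicts all labels with error at most $1/4$.

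To prove the claim, fix $i$ and $\bg$, and write $\y=\bg\odot(\mathbf 1-\boldsymbol\Delta)$ with $\boldsymbol\Delta\ge0$. Call a label \emph{tight} if $|\inner{\bw,\bg}|=1$. This has probability $\Omega(1/\sqrt k)$. So w.p.\ $1-e^{-3d}$ there are at least $C_3d^2/k$ tight labels, where $C_3$ is as large as we wish. For a tight label, the vector $\be=\inner{\bw,\bg}\,\bw\odot\bg$ is uniform among the elements of $\cw_{d,k}$ with sum $1$, and the constraint reads $\inner{\be,\boldsymbol\Delta}\le0$.

If $\boldsymbol\Delta$ has support of size $a\ge1$, then
\[
\Pr(\inner{\be,\boldsymbol\Delta}>0)\ge p_a:=c\min(1,ak/d).
\]
To see this, generate $\be$ from one coordinate with sign $+$ and $(k-1)/2$ pairs of coordinates, each given opposite signs in random order. Given the coordinates, the pairs contribute a symmetric random variable. If $a\ge d/2$, the single coordinate is in the support w.p.\ at least $1/2$, and then the sum is positive w.p.\ at least $1/2$. If $a<d/2$, the first element of some pair is in the support w.p.\ $\Omega(\min(1,ak/d))$. Its partner is then outside the support w.p.\ at least $1/4$. In that case the pairs contribute a positive amount w.p.\ at least $1/4$.

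For a fixed support, the sets $\{\be:\inner{\be,\boldsymbol\Delta}>0\}$ have VC dimension at most $a$. By the $\epsilon$-net theorem \cite{BEHW}, a sample of size $O((a\log(1/p_a)+d)/p_a)$ hits all of them w.p.\ $1-e^{-3d}$. This size is $O(d^2/k)$, since $a\log(1/p_a)=O(d)$ and $1/p_a=O(d/k)$. A union bound over the $2^d$ supports, the $2^d$ vectors $\bg$ and the at most $d$ layers proves the claim.\qed

\end{document}
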